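# One copy per state suffices for learning quantum ensembles via optimal transport loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum ensemble is in general not determined by its average density matrix. Generative models for quantum data are therefore trained with an optimal transport loss (OTL) between ensembles, at the price of many identical copies of each training state. We show that for low-dimensional ensembles of short-range many-qubit states, averaging loses almost nothing. For depth-$L$ circuits on a line of $n$ qubits, two ensembles with the same average $\rho$ are within $O(\sqrt{LS(\rho)/n})$ in the OTL with local cost. This is tight in all three parameters. On lattices, the quantum Wasserstein distance between two averages equals the corresponding OTL between the ensembles, up to an error controlled by the Holevo information per qubit. For ergodic states on an infinite lattice the equality is exact. We then give a polynomial-time learner for constant-depth generators on a line. From $M$ states of a regular generator of latent dimension $N_z\ge3$, each measured $N_s\ge1$ times in single-qubit bases, its error is $\tilde O(M^{-1/N_z}+(MN_s)^{-1/(N_z+2)}+(nN_s)^{-1/2})$. No collective measurement improves this by more than logarithmic factors.

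## 1 Introduction

Quantum data often come as an ensemble: each run of an experiment prepares a state that depends on a few uncontrolled parameters. A generative model for such data is a circuit with random latent variables whose outputs should have the same distribution. One way to train it is to compare the average states of the data and the model in a quantum Wasserstein distance [2, 3, 4]. Tezuka, Uno and Yamamoto [1] objected that very different ensembles can share one average. They proposed instead an *optimal transport loss (OTL)* between the ensembles, with a local ground cost. Distances of this type go back to [5] and are now widely used [6, 7].

The OTL needs a demanding resource. It is evaluated from many copies of each training state, so the experimenter must be able to freeze the uncontrolled parameters. For $M$ training states and $N_s$ shots per pair of states, Ref. [1] bounds the shot error by $O(\sqrt{M/N_s})$. It also conjectures a sampling error $O(M^{-1/N_z})$, where $N_z$ is the latent dimension. For unrestricted ensembles, many copies are unavoidable, since their moments form a strict hierarchy [8]. This leaves two questions about the many-qubit, low-dimensional ensembles for which the OTL was designed. How much does the average state really lose? How many states and shots does learning require?

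In this paper we answer both. The first result, in Section 3, is that the average state determines the ensemble when the number of qubits is large. For the ansatz of [1] with $N_L$ layers and bounded parameters, it is enough that $N_LN_z\log n=o(n)$. Moreover, the Wasserstein distance between averages and the OTL between ensembles are asymptotically the same number. These statements follow from one new transport inequality.

The second result, in Sections 4 and 5, is the optimal error of ensemble learning, up to logarithms, with a polynomial-time algorithm. A single shot per state suffices when $n$ is large. With $O(\log^2 n)$ shots per state, the algorithm learns the ensemble to any fixed accuracy even in trace distance. Section 6 concludes, and the longer proofs are in the Appendices.

The closest earlier results are as follows. For ensembles of vectors from one product basis, the two distances agree because the problem is classical [4, 9]. Couplings of pure-state decompositions are used to define or bound quantum Wasserstein distances in [10, 11]. Convexity bounds the distance between averages by the cost of any coupling; our contribution is the reverse inequality, for noncommuting states. Qualitative precedents for uniqueness are the ergodic decomposition [12] and the identifiability of classical latent class models [13]. The learners for shallow-circuit states in [14, 15] use identical copies of one state. Single-shot training of a different kind of quantum model is studied in [16].

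## 2 Preliminaries

Section 2.1 recalls the losses, and Section 2.2 defines the generative models. Logarithms are natural.

### 2.1 Optimal transport loss and ground costs

An *ensemble* $\alpha$ is a probability measure on $n$-qubit density matrices. Its average state and Holevo information are
$$\rho_\alpha=\int\omega\,d\alpha(\omega),\qquad \chi(\alpha)=S(\rho_\alpha)-\int S(\omega)\,d\alpha(\omega),$$
where $S$ is the von Neumann entropy.

**Definition 1 (Optimal transport loss).** For a ground cost $c$, let $\mathcal L_c(\alpha,\beta)=\inf_\pi\int c\,d\pi$, where $\pi$ ranges over the couplings of $\alpha$ and $\beta$.

A circuit of depth $L\ge1$ has $L$ layers of one- and two-qubit gates on disjoint qubits. It is *on a line* if its two-qubit gates join neighbours. It is *brickwork* if its layers alternate between the pairs $(1,2),(3,4),\dots$ and $(2,3),(4,5),\dots$, with one-qubit gates on unpaired qubits. A *depth-$L$ ensemble* is a distribution over depth-$L$ circuits $U$, with states $U|0^n\rangle$.

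**Definition 2 (Local ground cost [1, 17]).** For circuits $V,U$ and $|\psi\rangle=V|0^n\rangle$, let
$$c_{\rm local}(V,U)=\Big(\frac1n\sum_{k=1}^nr_k\Big)^{1/2},\qquad r_k=\langle\psi|\Pi_k|\psi\rangle,\qquad \Pi_k=U|1\rangle\langle1|_kU^\dagger .$$

We write $c_{\rm tr}(\omega,\sigma)=\frac12\|\omega-\sigma\|_1$. The union bound gives $c_{\rm tr}\le\sqrt n\,c_{\rm local}$ for the two output states.

**Definition 3 (Quantum Wasserstein distance [4, Propositions 8 and 9]).** An observable $H$ is *$t$-Lipschitz* if, for each qubit $k$, some $H^{(k)}$ acting trivially on $k$ satisfies $H^{(k)}\le H\le H^{(k)}+t$. Let $W_1(\omega,\sigma)$ be the maximum of $\operatorname{Tr}[(\omega-\sigma)H]$ over $1$-Lipschitz $H$, and put $w=W_1/n$.

We use three facts [4, Propositions 2, 4 and 5].

- **(W1)** $w\le c_{\rm tr}\le1$. Hence the spectrum of a $1$-Lipschitz observable on $v$ qubits lies in an interval of length $v$.
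- **(W2)** $W_1$ is superadditive over disjoint sets of qubits, and additive for product states.
- **(W3)** If $\omega$ and $\sigma$ agree after a set $I$ of qubits is discarded, then $W_1(\omega,\sigma)\le\frac32|I|\,c_{\rm tr}(\omega,\sigma)$.

Since $w$ comes from a norm,
$$w(\rho_\alpha,\rho_\beta)\le\mathcal L_w(\alpha,\beta).\tag{2.1}$$

### 2.2 Implicit generative model

**Definition 4 (Lipschitz generator).** Let $\gamma$ be a distribution on a closed set $\mathcal Z\subseteq[0,1]^{N_z}$, and let $\Lambda\ge1$. A *Lipschitz generator* is a family $V(z)$, $z\in\mathcal Z$, of depth-$L$ brickwork circuits whose gates satisfy $\|G(z)-G(z')\|\le\Lambda|z-z'|_\infty$. Its ensemble is the law of $V(z)$ for $z\sim\gamma$. It is *regular* if also $c_{\rm local}(V(z),V(z'))\ge|z-z'|_\infty/\Lambda$.

The *hardware efficient ansatz (HEA)* of [1] has $N_L$ layers. Each applies a rotation $\exp(-i\theta z_j\sigma)$ to every qubit and then controlled-$Z$ gates to all neighbours. The coefficient $\theta$, the Pauli matrix $\sigma$ and the index $j\in\{0,\dots,N_z\}$ vary from gate to gate, and $z_0=1$. If all $|\theta|\le\Lambda/2$, which we assume, this is a Lipschitz generator with $L=2N_L$.

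**Lemma 5 (Information in a latent ensemble).** The ensemble of a Lipschitz generator satisfies
$$\chi(\alpha)\le N_z\log\lceil\Lambda Ln^2\rceil+\log4 .$$
The same holds if each gate is followed by a fixed noise channel on its qubits.

The proof is in Appendix B.

## 3 Optimal transport loss and the average state

We state the transport inequality in Section 3.1. We apply it to the local cost in Section 3.2 and to the cost $w$ in Section 3.3.

### 3.1 A transport inequality for ensembles

Let $\mathcal K_t$ be the set of positive definite operators $E$ such that, for each qubit $k$, some positive definite $E^{(k)}$ acting trivially on $k$ satisfies
$$E^{(k)}\le E\le e^tE^{(k)}.$$
Similar multiplicative conditions appear in quantum differential privacy [18].

**Theorem 6 (Transport inequality).** Let $\alpha=\{p_x,\omega_x\}$ and $\beta=\{q_y,\sigma_y\}$ be finite ensembles of arbitrary states. Choose any operators $E_{xy}\in\mathcal K_t$, and put
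$$d(x,y)=-\log\operatorname{Tr}[\omega_xE_{xy}^{-1}]-\log\operatorname{Tr}[\sigma_yE_{xy}].$$
Then
$$\mathcal L_d(\alpha,\beta)\le t\,W_1(\rho_\alpha,\rho_\beta)+\chi(\alpha)+\chi(\beta).$$
If $E_{xy}$ does not depend on $x$, the term $\chi(\alpha)$ can be dropped.

The proof is in Appendix A. Each $E_{xy}$ separates one pair of states, and these tests must be merged into one observable without increasing the Lipschitz constant. For functions one would take $\max_x\min_y$, which has no meaning for noncommuting operators. We use an arithmetic mean in $x$ and a harmonic mean in $y$. Both preserve $\mathcal K_t$, and each costs one Holevo term. The series–parallel inequality of Anderson and Duffin [19] plays the role of $\max\min\le\min\max$.

One consequence involves no locality. The squared fidelity is $F(\omega,\sigma)=\inf_{E>0}\operatorname{Tr}[\omega E^{-1}]\operatorname{Tr}[\sigma E]$ [20], and every $E>0$ lies in some $\mathcal K_t$. By compactness of the set of couplings, any two finite decompositions of one density matrix therefore admit a coupling with $\mathbb E[-\log F]\le\chi(\alpha)+\chi(\beta)$.

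### 3.2 Local ground cost

**Theorem 7 (The average state controls the OTL).** Let $\alpha,\beta$ be depth-$L$ ensembles. Put $\kappa=4L+1$ for circuits on a line, and $\kappa=16^L$ for arbitrary connectivity. Then
$$\frac{w(\rho_\alpha,\rho_\beta)}{3\kappa}\ \le\ \mathcal L_{c_{\rm local}}(\alpha,\beta)\ \le\ \sqrt{2\kappa\Big(w(\rho_\alpha,\rho_\beta)+\frac{S(\rho_\beta)}{n}\Big)} .$$

The proof is in Appendix B. Suppose that an HEA model $\beta$ reproduces only the average of a depth-$2N_L$ ensemble $\alpha$ on the line. Lemma 5 then gives
$$\mathcal L_{c_{\rm local}}(\alpha,\beta)=O\Big(\sqrt{N_LN_z\log(2\Lambda N_Ln)/n}\Big).\tag{3.1}$$
Thus the model has learned the ensemble, and either the depth or the latent dimension may be almost linear in $n$.

**Proposition 8 (Tightness).** For all positive integers $s,L$ with $sL\le n$, there are depth-$L$ ensembles on a line with $\rho_\alpha=\rho_\beta$, $S(\rho_\beta)=s\log2$, and
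$$\mathcal L_{c_{\rm local}}(\alpha,\beta)=\sqrt{\frac{sL}{2n}},\qquad\mathcal L_w(\alpha,\beta)\ge\frac{sL}{2n}.$$

*Proof.* Take $s$ blocks of $L$ consecutive qubits and leave the rest in $|0\rangle$. Under $\alpha$, the blocks are in the states $(|0^L\rangle+e^{i\varphi}|1^L\rangle)/\sqrt2$ with independent uniform phases. Under $\beta$, they are independently and uniformly $|0^L\rangle$ or $|1^L\rangle$, prepared by $X$ gates. The averages coincide and have entropy $s\log 2$. For every pair of states, $r_k=1/2$ inside the blocks and $r_k=0$ outside. The bound on $w$ follows from (W2). ∎

The upper bound of Theorem 7 is therefore attained within a factor $4$. The case $s=1$, $L=n$ is the equator dataset of [1, Section 5.2]. That dataset escapes Theorem 7 only because its depth on a line is linear in $n$.

### 3.3 Wasserstein ground cost

We now show that (2.1) is asymptotically an equality. Place the qubits on $\{1,\dots,N\}^D$, so that $n=N^D$. A state has *range* $\ell$, a positive integer, if $\omega_{A\cup B}=\omega_A\otimes\omega_B$ whenever the regions $A,B$ are at distance greater than $\ell$. Outputs of nearest-neighbour circuits of depth $L$, with or without gate noise, have range $2L$.

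**Theorem 9 (The two Wasserstein distances agree).** Let $\alpha,\beta$ be ensembles of pure or mixed states of range $\ell$. With $C_D=3D+2^{(D+3)/2}$,
$$0\le\mathcal L_w(\alpha,\beta)-w(\rho_\alpha,\rho_\beta)\le C_D\Big(\frac{\ell^D[\chi(\alpha)+\chi(\beta)]}{n}\Big)^{1/(D+2)} .$$

The proof is in Appendix C. By Lemma 5, the theorem applies to noisy generators, although their average states may have extensive entropy. On a line, Proposition 8 shows that the condition $\ell[\chi(\alpha)+\chi(\beta)]=o(n)$ cannot be weakened.

On the infinite lattice $\mathbb Z^D$, no assumption on range or entropy is needed. For translation-invariant states, let $w_b$ be the distance $w$ between the marginals on a cube of side $b$. The specific Wasserstein distance of [9] is $\bar w=\lim_bw_b=\sup_bw_b$. A state is *ergodic* if it is extremal among translation-invariant states.

**Theorem 10 (Exact equality on the infinite lattice).** For all probability measures $\alpha,\beta$ on the ergodic states of qubits on $\mathbb Z^D$,
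$$\bar w(\rho_\alpha,\rho_\beta)=\mathcal L_{\bar w}(\alpha,\beta).$$

The proof is in Appendix D. Every translation-invariant state is the average of a unique such measure [12]. Theorem 10 says that this correspondence is an isometry.

## 4 Learning algorithm

Section 4.1 reduces the local cost to a Euclidean distance, and Section 4.2 gives the algorithm. In Sections 4, 5.1 and 5.2 and their proofs, $L$, $\Lambda$ and $N_z\ge3$ are fixed. The letter $C$ denotes constants that depend only on these three numbers.

### 4.1 Euclidean form of the local cost

Let $\mathcal P$ be the set of non-identity Pauli strings supported within $6L+1$ consecutive qubits, so $|\mathcal P|\le Cn$. Define
$$m(V)=n^{-1/2}\big(\langle0^n|V^\dagger PV|0^n\rangle\big)_{P\in\mathcal P}.$$

**Lemma 11.** For depth-$L$ circuits on a line,
$$C^{-1}\|m(V)-m(U)\|\le c_{\rm local}(V,U)\le C\|m(V)-m(U)\| .$$
If $V,U$ are brickwork and corresponding gates differ by at most $\delta$, then $\|m(V)-m(U)\|\le C\delta$.

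The proof is in Appendix E. For $N_z\ge3$, the empirical measure $\hat\gamma_M$ of $M$ samples from any $\gamma$ on $[0,1]^{N_z}$ satisfies [21, Theorem 1]
$$\mathbb E\,\mathcal L_{|\cdot|_\infty}(\gamma,\hat\gamma_M)\le CM^{-1/N_z}.\tag{4.1}$$
With Lemma 11, this proves the conjecture of [1] at fixed depth for $N_z\ge3$. Some restriction on $N_z$ is needed. For $V(z)=e^{-iz\sigma_y}$ on one qubit, the cost is $|\sin(z-z')|$, and the fluctuation of the sample mean already gives an error of order $M^{-1/2}$.

### 4.2 Algorithm

The conjecture concerns exactly known states. One shot, in contrast, estimates $m(V)$ only to constant error. The algorithm removes this noise by pooling different training states.

> **Algorithm 1. Learning an ensemble from few shots per state**
>
> **Input:** $N_s$ copies of each of $M$ training states, and integers $K,R,J$.
> **Output:** An ensemble $\hat\alpha$ of depth-$L$ brickwork circuits.
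>
> 1. Measure every qubit in an independent, uniformly random Pauli basis.
> 2. For each state $i$, form the classical shadow estimate $Y_i$ of its vector $m$ [22]. A shot gives coordinate $P$ the value $n^{-1/2}3^{|P|}$ times the product of the outcomes on the support of $P$ if the bases match $P$, and $0$ otherwise. Average over the shots.
> 3. Set all $\hat m_i=0$, and repeat $J$ times:
>    - Partition $\hat m_1,\dots,\hat m_M$ into at most $K$ cells by a polynomial-time constant-factor approximation to $K$-means [23].
>    - In each cell, take the best rank-$R$ approximation of the matrix with rows $Y_i$. Its rows are the new $\hat m_i$.
> 4. For each $i$, find $U_i$ minimizing $\|m(U_i)-\hat m_i\|^2$ among brickwork circuits with gates in a $(1/M)$-net.
> 5. Return the uniform distribution on $U_1,\dots,U_M$.

The objective in step 4 is a sum of terms that each involve $O(L^2)$ neighbouring gates. Dynamic programming along the line minimizes it in time $n(2M)^{O(L^2)}$.

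Spectral and least-squares denoising of latent variable models are standard [24, 25, 26], as is multiscale local PCA [27]. Parts (a) and (c) of the next theorem, and its last sentence, use these known methods on top of Lemma 11. The repeated reclustering in step 3 is what gives the optimal dependence on $n$ in polynomial time.

## 5 Performance analysis

Section 5.1 bounds the error, and Section 5.2 gives the matching lower bound. Section 5.3 treats growing depth and latent dimension. The training states are $V(z_i)|0^n\rangle$, with independent and unobserved $z_i\sim\gamma$.

### 5.1 Error in terms of training data, shots and qubits

Put $\lambda=\log(6MN_s)$.

**Theorem 12 (Upper bound).** Let $\alpha$ come from an unknown Lipschitz generator with unknown $\gamma$, and let $N_s\ge1$. In each case below there are $K,R,J$, given in Appendix E, for which Algorithm 1 runs in time $\mathrm{poly}(n,M,N_s)$ and
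$$\mathbb E\,\mathcal L_{c_{\rm local}}(\alpha,\hat\alpha)\le C\big(M^{-1/N_z}+\Delta\big).$$

- **(a)** For every Lipschitz generator, $\Delta=(\min\{M,n\}N_s)^{-1/(N_z+2)}$.
- **(b)** For a regular generator, $\Delta=\lambda\big[(MN_s)^{-1/(N_z+2)}+(nN_s)^{-1/2}\big]$.
- **(c)** For the HEA, $\Delta=\lambda^{N_z/2}(nN_s)^{-1/2}$.

The same bounds hold for $\mathbb E\frac1M\sum_ic_{\rm local}(V(z_i),U_i)$. With unlimited classical computation, the rate in (b) is achievable for every Lipschitz generator.

The proof is in Appendix E. By (c), the rate that Ref. [1] conjectured for infinitely many shots is reached with one shot once $n\ge\lambda^{N_z}M^{2/N_z}$. The individual training states are also recovered on average, although each was measured only once. Estimating each state separately from its shadow gives error $N_s^{-1/2}$, so pooling saves a factor of almost $n$ in shots. This saving is enough to handle the global cost.

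**Corollary 13 (Trace distance).** For a regular generator and $0<\epsilon<1$, take
$$M=\lceil(n/\epsilon^2)^{N_z}\rceil,\qquad N_s=\lceil\epsilon^{-2}\log^2(2n/\epsilon)\rceil .$$
Then $\mathbb E\,\mathcal L_{c_{\rm tr}}(\alpha,\hat\alpha)\le C\epsilon$.

*Proof.* Apply Theorem 12(b) and $c_{\rm tr}\le\sqrt n\,c_{\rm local}$. Here $\lambda\le C\log(2n/\epsilon)$ and $\sqrt nM^{-1/(N_z+2)}\le\epsilon(\epsilon^2/n)^{1/10}$. ∎

### 5.2 Lower bound for collective measurements

Ref. [1] raises the use of coherent access and quantum memory as a further direction. For this learning problem they can save only logarithms.

**Theorem 14 (Lower bound).** Let $n\ge N_z+1$ and $\Lambda\ge3\sqrt{N_z+1}$. Suppose that a learner performs any joint measurement on all $MN_s$ copies and returns a depth-$L$ ensemble $\hat\alpha$ on the line. Then, for some regular generator of product states,
$$\mathbb E\,\mathcal L_{c_{\rm local}}(\alpha,\hat\alpha)\ge C^{-1}\Big[M^{-1/N_z}+(MN_s)^{-1/(N_z+2)}+\big(nN_s\log(6M)\big)^{-1/2}\Big].$$
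The same bound holds for $\mathcal L_w$, with no restriction on $\hat\alpha$.

The proof is in Appendix F. Thus Theorem 12(a) is optimal up to a constant when $n\ge M$. Theorem 12(b) is optimal up to logarithms for all $M$, $N_s$ and $n>N_z$.

### 5.3 Growing depth and latent dimension

The rate $M^{-1/N_z}$ requires exponentially many samples when $N_z$ grows. For the HEA, Theorem 7 avoids this, because it is enough to learn the average state.

**Corollary 15.** Let $\alpha$ come from an unknown HEA with known $N_L,N_z,\Lambda,\gamma$, and let $0<\epsilon<1$. One copy of each of $\mathrm{poly}(n,N_L,\log(2N_z\Lambda),1/\epsilon)$ training states suffices to output an HEA ensemble $\hat\alpha$ such that, with probability at least $0.99$,
$$\mathcal L_{c_{\rm local}}(\alpha,\hat\alpha)\le\epsilon+O\Big(\sqrt{N_LN_z\log(2\Lambda N_Ln)/n}\Big).$$

*Proof.* The training states are independent copies of $\rho_\alpha$. Put $\kappa=8N_L+1$ and $\delta=\epsilon^2/(10\kappa)$. Rounding each $\theta$ toward zero to a multiple of $\delta/(nN_L)$ moves the average state by at most $\delta$ in trace distance. The number $H$ of rounded models satisfies $\log H=O(nN_L\log(nN_LN_z\Lambda/\delta))$.

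Hypothesis selection [28, Theorem 1.5] uses $\mathrm{poly}(\log H,1/\delta)$ copies. With probability $0.99$, it returns a candidate whose trace distance from $\rho_\alpha$ is at most $\delta$ plus $3.01$ times the smallest such distance. This is at most $5\delta$. Now apply (W1), Theorem 7 and Lemma 5. ∎

This procedure uses collective measurements, and we make no claim about its running time.

## 6 Conclusion

For ensembles of circuit states on a line, the information lost by averaging is governed by the single ratio $LS(\rho)/n$. When this ratio is small, the average state determines the ensemble in the local OTL, and the mixed-state and ensemble Wasserstein losses agree. At constant depth and latent dimension, regular generators can be learned at the optimal rate, up to logarithms, in polynomial time from single-qubit measurements. Identical copies are unnecessary when $n$ is large.

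Several questions remain. We do not know the best exponent in Theorem 9, or whether that theorem extends to arbitrary connectivity as Theorem 7 does. The constants and the running time in Theorem 12 grow quickly with $L$, and an efficient version of Corollary 15 is open. We also have not analysed the gradient descent of [1], which Algorithm 1 replaces by dynamic programming.

# Appendices

## A Proof of Theorem 6

The set $\mathcal K_t$ is closed under sums and positive multiples. It is closed under inversion, because inversion reverses the operator order. Since the logarithm is operator monotone, $\log E$ is $t$-Lipschitz for every $E\in\mathcal K_t$.

Assume that all weights are positive. Linear programming duality gives functions $f,g$ with
$$f(x)+g(y)\le d(x,y),\qquad\sum_xp_xf(x)+\sum_yq_yg(y)=\mathcal L_d(\alpha,\beta).$$
Rescaling $E_{xy}$ does not change $d$, so we may assume $\operatorname{Tr}[\sigma_yE_{xy}]=e^{-g(y)}$. Then $\operatorname{Tr}[\omega_xE_{xy}^{-1}]\le e^{-f(x)}$. Define
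$$A_x=\Big(\sum_yq_yE_{xy}^{-1}\Big)^{-1},\quad A=\sum_xp_xA_x,\qquad B_y=\Big(\sum_xp_xE_{xy}\Big)^{-1},\quad B=\sum_yq_yB_y .$$
All these operators belong to $\mathcal K_t$.

Jensen's inequality for the spectral measure gives
$$\operatorname{Tr}[\omega_x\log A_x]\ge-\log\operatorname{Tr}[\omega_xA_x^{-1}]\ge f(x).\tag{A.1}$$
In the same way, $\operatorname{Tr}[\sigma_y\log B_y]\ge g(y)$. The relative entropy $D(\omega\|A)=-S(\omega)-\operatorname{Tr}[\omega\log A]$ is jointly convex, also for unnormalized $A$. Hence $D(\rho_\alpha\|A)\le\sum_xp_xD(\omega_x\|A_x)$, and likewise for $B$. It follows that
$$\operatorname{Tr}[\rho_\alpha\log A]\ge\sum_xp_xf(x)-\chi(\alpha),\qquad\operatorname{Tr}[\rho_\beta\log B]\ge\sum_yq_yg(y)-\chi(\beta).\tag{A.2}$$

Next we show $A\le B^{-1}$, the series–parallel inequality [19]. For positive definite $F_y$ and a vector $v$,
$$\Big\langle v,\Big(\sum_yq_yF_y^{-1}\Big)^{-1}v\Big\rangle=\min\Big\{\sum_yq_y\langle v_y,F_yv_y\rangle:\ \sum_yq_yv_y=v\Big\}.$$
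The minimum is attained when $F_yv_y$ does not depend on $y$. As a minimum of linear functions, this expression is concave in $(F_y)_y$. Averaging the tuples $(E_{xy})_y$ with weights $p_x$ gives $A\le B^{-1}$.

Therefore $\log B\le-\log A$. Adding the two inequalities (A.2), we obtain
$$\mathcal L_d(\alpha,\beta)-\chi(\alpha)-\chi(\beta)\le\operatorname{Tr}[(\rho_\alpha-\rho_\beta)\log A]\le tW_1(\rho_\alpha,\rho_\beta).$$

If $E_{xy}$ does not depend on $x$, the same holds after rescaling, and $A_x=A$. Averaging (A.1) then gives the first inequality of (A.2) without $\chi(\alpha)$. ∎

## B Proofs of Lemma 5 and Theorem 7

*Proof of Lemma 5.* There are at most $nL$ gates. The outputs at $z$ and $z'$ are therefore within trace distance $nL\Lambda|z-z'|_\infty$, with or without noise.

Divide the latent cube into $K=\lceil\Lambda Ln^2\rceil^{N_z}$ equal subcubes. Each state is within $1/n$ of the average state of its subcube. The bound $|S(\omega)-S(\sigma)|\le c_{\rm tr}(\omega,\sigma)\log2^n+\log2$ [29] shows that their entropies differ by at most $\log4$. Finally, the entropy of a mixture of $K$ states exceeds their mean entropy by at most $\log K$. ∎

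*Proof of Theorem 7.* We may assume that both ensembles are finite. Indeed, round each to a fine net of its compact support. By uniform continuity, the losses, the averages and the Holevo informations all converge as the net is refined.

For the upper bound, fix $V$ from $\alpha$ and $U$ from $\beta$, and put
$$E_U=\exp\Big(\frac1\kappa\sum_k\Pi_k\Big).$$
The projectors $\Pi_k$ commute, and at most $\kappa$ of them act on any given qubit. Deleting those from the sum shows that $E_U\in\mathcal K_1$. The expectation of $E_U$ in $|\phi\rangle=U|0^n\rangle$ is $1$.

Measure all $\Pi_k$ in $|\psi\rangle=V|0^n\rangle$, obtaining bits $X_k$ with means $r_k$. We claim that the indices can be coloured with $\kappa$ colours so that the operators $V^\dagger\Pi_kV$ of one colour have disjoint supports. On a line, the supports lie in $[k-2L,k+2L]$, and we colour by $k$ modulo $4L+1$. In general, they lie in light cones of size at most $4^L$, and each qubit belongs to at most $4^L$ of these cones. Greedy colouring then uses at most $16^L$ colours.

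Since $|0^n\rangle$ is a product state, the bits of one colour are independent. Hölder's inequality over the colours gives
$$\langle\psi|E_U^{-1}|\psi\rangle\le\prod_k\big(\mathbb Ee^{-X_k}\big)^{1/\kappa}\le\exp\Big(-\frac{1-e^{-1}}\kappa\sum_kr_k\Big).$$
Thus $d\ge nc_{\rm local}^2/(2\kappa)$. The operator $E_U$ does not depend on $V$, and $\chi(\beta)=S(\rho_\beta)$. Theorem 6 yields
$$\frac n{2\kappa}\mathcal L_{c_{\rm local}^2}(\alpha,\beta)\le nw(\rho_\alpha,\rho_\beta)+S(\rho_\beta).$$
The upper bound follows from $(\mathcal L_c)^2\le\mathcal L_{c^2}$.

For the lower bound, let $\omega_k$ be the state $U^\dagger|\psi\rangle$ with its first $k$ qubits reset to $|0\rangle$. Resetting qubit $k$ alone leaves squared fidelity at least $(1-r_k)^2$. By contractivity, $c_{\rm tr}(\omega_{k-1},\omega_k)\le\sqrt{2r_k}$. The states $U\omega_{k-1}U^\dagger$ and $U\omega_kU^\dagger$ agree outside the light cone of $k$, which has at most $\kappa$ qubits. By (W3) and Cauchy–Schwarz,
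$$w(\psi,\phi)\le\frac{3\kappa}{2n}\sum_k\sqrt{2r_k}\le3\kappa\,c_{\rm local}(V,U).$$
Combine this with (2.1). ∎

## C Proof of Theorem 9

The left inequality is (2.1). As in Appendix B, assume that the ensembles are finite. Write $\chi=\chi(\alpha)+\chi(\beta)$ and $\eta=(\ell^D\chi/n)^{1/(D+2)}$. If $\eta=0$, both ensembles are single states. If $\eta\ge1$, the claim follows from (W1). So let $0<\eta<1$ and $b=\lceil\ell/\eta\rceil$, which gives $\ell<b\le2\ell/\eta$.

Let $G$ be the set of sites having a coordinate whose residue in $\{1,\dots,b\}$ exceeds $b-\ell$. Then $|G|\le nD\ell/b\le nD\eta$. The remaining sites form blocks $B$ of size at most $b^D$, at mutual distance greater than $\ell$. A state of range $\ell$ factorizes over these blocks.

Fix $\omega$ from $\alpha$ and $\sigma$ from $\beta$. Resetting $G$ in both states and using (W3) and (W2), we get
$$W_1(\omega,\sigma)\le3|G|+\sum_BW_1(\omega_B,\sigma_B).$$
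Let $H_B$ be a $1$-Lipschitz observable attaining $W_1(\omega_B,\sigma_B)$, shifted so that $0\le H_B\le|B|$. For $0<t\le1/2$, put
$$E=\bigotimes_B(1+tH_B).$$

For $k\in B$, choose $H'$ acting trivially on $k$ with $H'-1\le H_B\le H'$. Then $F=1+tH'\ge1$, and so
$$(1-t)F\le F-t\le1+tH_B\le F .$$
Since $-\log(1-t)\le t+t^2$, we have $E\in\mathcal K_{t+t^2}$.

We now use the factorization, together with $(1+u)^{-1}\le1-u+u^2$ for $u\ge0$ and $\log v\le v-1$. They give
$$d(\omega,\sigma)\ge\sum_B\big(tW_1(\omega_B,\sigma_B)-t^2|B|^2\big)\ge tn\big(w(\omega,\sigma)-3D\eta-tb^D\big).$$
Apply Theorem 6, divide by $tn$, and use $w\le1$:
$$\mathcal L_w(\alpha,\beta)-w(\rho_\alpha,\rho_\beta)\le3D\eta+2tb^D+\frac\chi{tn}.$$
This also holds for $t>1/2$, because the right side then exceeds $1$. For $t=\sqrt{\chi/(2nb^D)}$, the last two terms add up to $2\sqrt{2b^D\chi/n}\le2^{(D+3)/2}\eta$. ∎

## D Proof of Theorem 10

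Inequality (2.1) on cubes gives $\bar w(\rho_\alpha,\rho_\beta)\le\mathcal L_{\bar w}(\alpha,\beta)$. For the converse we use two standard facts [12]. Translation-invariant states form a weakly compact metrizable set. In an ergodic state, the variance of the average of the translates of a local observable over a growing cube tends to zero.

Fix $b$, $\epsilon>0$ and $T>0$. Partition the invariant states into finitely many Borel cells of $w_b$-diameter at most $\epsilon$. Their number $K$ does not depend on $T$. Let $\alpha'=\{p_x,\omega_x\}$ and $\beta'=\{q_y,\sigma_y\}$ consist of the conditional averages of $\alpha$ and $\beta$ on the cells. They have the same average states as $\alpha$ and $\beta$, and
$$\mathcal L_{w_b}(\alpha,\beta)\le\mathcal L_{w_b}(\alpha',\beta')+2\epsilon .$$

Let $h_{xy}$ be a $1$-Lipschitz observable on the $b$-cube with $\omega_x(h_{xy})-\sigma_y(h_{xy})=b^Dw_b(\omega_x,\sigma_y)$. On a large cube of $n$ sites, let $G_{xy}$ be $(nb^D)^{-1}$ times the sum of all translates of $h_{xy}$ inside the cube. Put $E_{xy}=e^{TG_{xy}}$. In what follows, implicit constants do not depend on $n$.

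Each site $k$ meets at most $b^D$ translates. Hence $G_{xy}=G'+\Gamma$, where $G'$ acts trivially on $k$ and $0\le\Gamma\le1/n$ acts on $O(1)$ sites. We have $\|G'\|=O(1)$ and $\|[G',\Gamma]\|=O(n^{-2})$. The Trotter estimate gives
$$E_{xy}=e^{TG'/2}e^{T\Gamma}e^{TG'/2}+O(n^{-2}).$$
The main term lies between $e^{TG'}$ and $e^{T/n}e^{TG'}$, and $e^{TG'}$ is bounded below by a positive constant. So $E_{xy}\in\mathcal K_t$ with $t=T/n+O(n^{-2})$.

For ergodic $\omega$, the bounded observable $G_{xy}$ converges in probability to $\omega(h_{xy})/b^D$. If $\omega$ lies in cell $x$, this limit is within $\epsilon$ of $\omega_x(h_{xy})/b^D$. The same holds for cell $y$ and $\sigma_y$. Dominated convergence gives
$$\liminf_{n\to\infty}d(x,y)\ge T\big(w_b(\omega_x,\sigma_y)-2\epsilon\big).$$
Apply Theorem 6 to the marginals of $\alpha',\beta'$, whose Holevo informations are at most $\log K$, and let $n\to\infty$:
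$$T\big(\mathcal L_{w_b}(\alpha,\beta)-4\epsilon\big)\le T\,\bar w(\rho_\alpha,\rho_\beta)+2\log K .$$
Letting $T\to\infty$ and then $\epsilon\to0$ gives $\mathcal L_{w_b}(\alpha,\beta)\le\bar w(\rho_\alpha,\rho_\beta)$.

Along powers of two, the continuous costs $w_b$ increase to $\bar w$, by (W2). Let $\pi$ be a weak limit point of the corresponding optimal couplings. Then $\int w_b\,d\pi\le\bar w(\rho_\alpha,\rho_\beta)$ for each such $b$. Monotone convergence completes the proof. ∎

## E Proofs of Lemma 11 and Theorem 12

*Proof of Lemma 11.* Let $\psi,\phi$ be the outputs of $V,U$. Let $I_k(t)$ be the set of sites within distance $t$ of $k$, and put $\delta_k=\|\psi_{I_k(3L)}-\phi_{I_k(3L)}\|_1$. Each string of $\mathcal P$ lies in at least one and at most $6L+1$ of these windows. By equivalence of norms in bounded dimension, $\|m(V)-m(U)\|^2$ and $\frac1n\sum_k\delta_k^2$ agree up to a factor $C$.

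The two marginals on $I_k(3L)$ are images, under one channel, of the marginals of $U^\dagger|\psi\rangle$ and $|0^n\rangle$ on $I_k(4L)$. The fidelity bound on trace distance and the union bound give
$$(\delta_k/2)^2\le\sum_{j\in I_k(4L)}r_j .\tag{E.1}$$

Conversely, let $\Gamma=V|0\cdots0\rangle\langle0\cdots0|_{I_k(2L)}V^\dagger$, a projector supported in $I_k(3L)$. Since $V^\dagger\Pi_kV$ is supported in $I_k(2L)$, we have $\Gamma\Pi_k\Gamma=r_k\Gamma$. Thus $\|\Pi_k\Gamma\|=\sqrt{r_k}$. The operator $\Pi_k\Gamma$ has expectation $r_k$ in $\psi$ and $0$ in $\phi$. Hence $r_k\le\sqrt{r_k}\,\delta_k$, so $r_k\le\delta_k^2$. Summing over $k$ proves the first claim.

The second claim holds because each coordinate of $m$ depends on a bounded number of gates. ∎

*Proof of Theorem 12.* Write $m(z)=m(V(z))$, which is $C$-Lipschitz by Lemma 11. Condition on $z_1,\dots,z_M$. Let $X,Y,\hat X$ be the matrices with rows $m(z_i),Y_i,\hat m_i$. Put $Z=Y-X$ and $e=\|\hat X-X\|_F/\sqrt M$.

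**Reduction to denoising.** Rounding the gates of $V(z_i)$ gives a candidate in step 4 of the algorithm. Therefore
$$\|m(U_i)-m(z_i)\|\le2\|\hat m_i-m(z_i)\|+C/M .$$
By Lemma 11,
$$c_{\rm local}(V(z),U_i)\le C\big(|z-z_i|_\infty+\|\hat m_i-m(z_i)\|+1/M\big).$$
In view of (4.1), both assertions follow once we show $\mathbb Ee\le C(M^{-1/N_z}+\Delta)$.

**Shot noise.** The rows $Z_i$ are independent and centred. Fix a vector $v$, and let $v_k$ be its part on strings whose leftmost site is $k$. For one shot, $\langle v,Z_i\rangle$ is a sum over $k$ of centred terms bounded by $Cn^{-1/2}\|v_k\|$. Terms with the same $k$ modulo $8L+1$ have disjoint backward light cones, so they are independent. Hölder's inequality and Hoeffding's lemma, followed by averaging over the shots, give
$$\mathbb Ee^{\langle v,Z_i\rangle}\le\exp\big(C\|v\|^2/(nN_s)\big).\tag{E.2}$$

Let $\Theta$ be the maximum of $\sum_a\|Z_{(a)}\|_{\rm op}^2$ over all partitions of the rows into at most $K$ cells, where $Z_{(a)}$ is the submatrix of cell $a$. Then
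$$\sqrt\Theta=\max\sum_iu_i\langle v_{a(i)},Z_i\rangle,$$
with the maximum over maps $a:[M]\to[K]$, unit vectors $u\in\mathbb R^M$ and unit vectors $v_1,\dots,v_K\in\mathbb R^{\mathcal P}$. Restricting the vectors to $\frac12$-nets loses a factor at most $4$. It leaves at most $K^M5^{M+K|\mathcal P|}$ variables, each sub-Gaussian with variance parameter $C/(nN_s)$ by (E.2). The maximal inequality gives
$$\mathbb E\sqrt{\Theta/M}\le C\Big(\frac K{MN_s}+\frac{\log2K}{nN_s}\Big)^{1/2}.\tag{E.3}$$
The maximum covers all partitions, so the cells may depend on the data.

**One round.** Let $X'$ have rank at most $R$ on each current cell. On one cell, optimality of $\hat X$ gives
$$\|\hat X-X\|_F^2-\|X'-X\|_F^2\le2\langle Z,\hat X-X'\rangle\le2\sqrt{2R}\,\|Z\|_{\rm op}\big(\|\hat X-X\|_F+\|X'-X\|_F\big).$$
Divide by the last factor, and combine the cells with Minkowski's inequality. The error after the round satisfies
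$$e_{\rm new}\le\|X'-X\|_F/\sqrt M+\sqrt{8R\Theta/M}.\tag{E.4}$$

**Case (a).** Take $K=J=1$, $\delta=(\min\{M,n\}N_s)^{-1/(N_z+2)}$ and $R=\lceil1/\delta\rceil^{N_z}$. Divide the latent cube into $R$ equal subcubes. Form $X'$ by replacing each $z_i$ with a fixed point of $\mathcal Z$ in its subcube. Each row moves by at most $C\delta$, so (E.3) and (E.4) give $\mathbb Ee\le C\delta$.

**Case (b).** Take $\delta=(MN_s)^{-1/(N_z+2)}$, $K=\lceil1/\delta\rceil^{N_z}$ and $J=1+\lceil\log_2(1/\delta)\rceil$. The set $\mathcal X=m(\mathcal Z)$ is covered by $K$ balls of radius $C\delta$. At the start of a round, the optimal root-mean-square $K$-means cost of the $\hat m_i$ is therefore at most $e+C\delta$. Hence the centres $c_a$ found by the algorithm satisfy
$$\Big(\frac1M\sum_i\|m(z_i)-c_{a(i)}\|^2\Big)^{1/2}\le C_1(e+\delta)$$
for a constant $C_1$. Put $\eta=1/(2C_1+2)$.

Fix a centre $c$. For each scale $t=2^j\delta$ with $0\le j<J$, take an $\eta t$-net of $\{x\in\mathcal X:\|x-c\|\le2t\}$. By regularity and Lemma 11, the preimage of this set in $\mathcal Z$ has diameter at most $Ct$. So the net needs only $C$ points. For $t=2^J\delta\ge1$, take an $\eta t$-net of all of $\mathcal X$, again with $C$ points.

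Let $R=C(J+1)$ bound the total size of these nets; then $R\le C\lambda$. Given $x\in\mathcal X$, use the largest scale not exceeding $\max\{\|x-c\|,\delta\}$. It shows that $x$ is within $\eta(\|x-c\|+\delta)$ of a net point.

Replace each row of $X$ by such a point for its own centre. The resulting $X'$ has rank at most $R$ on each cell, and (E.4) becomes
$$e_{\rm new}\le\tfrac12(e+\delta)+\sqrt{8R\Theta/M}.$$
Initially $e\le C$. After $J$ rounds, $e\le C\delta+2\sqrt{8R\Theta/M}$. Since $K/(MN_s)\le C\delta^2$ and $\log2K\le C\lambda$, (E.3) proves (b).

**Case (c).** Take $K=J=1$ and $\delta=(MN_s)^{-1/2}$. Each coordinate of $\sqrt n\,m(z)$ involves a bounded number of rotations. Expanding them in their spectral projectors writes it as a sum of at most $C$ terms $ae^{i\nu\cdot z}$, with $|a|\le1$ and $|\nu|_1\le C$. Its Taylor polynomial of some degree $g\le C\lambda$ has error at most $\delta$ on the cube.

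These polynomials define a matrix $X'$ of rank at most $R=(g+1)^{N_z}$, with row errors at most $C\delta$. Thus
$$\mathbb Ee\le C\lambda^{N_z/2}\big[(MN_s)^{-1/2}+(nN_s)^{-1/2}\big].$$
The first term is at most $C(MN_s)^{-1/3}\le CM^{-1/N_z}$.

**Unlimited computation.** Take $\delta,K$ as in (b). Replace step 3 by the least-squares fit $\hat X$ to $Y$ among matrices with at most $K$ distinct rows. Let $X'$ be the rounding of $X$ from (a), at this $\delta$. Then $\hat X-X'$ lies in one of $K^M$ fixed subspaces of dimension at most $K|\mathcal P|+1$.

Let $\Theta'$ be the maximum of $\langle Z,W\rangle^2$ over matrices $W$ of unit Frobenius norm in these subspaces. The net argument gives (E.3) for $\Theta'$. The argument for (E.4) gives $e\le C\delta+2\sqrt{\Theta'/M}$. This is the rate of (b), without regularity. ∎

## F Proof of Theorem 14

Let $w_0(\omega,\sigma)=\frac1n\sum_kc_{\rm tr}(\omega_k,\sigma_k)$, where $\omega_k,\sigma_k$ are one-qubit marginals. We have $w_0\le w$ by (W2), and $w_0\le Cc_{\rm local}$ by (E.1). So it suffices to bound the pseudometric $\mathcal L_{w_0}$ from below. We use the methods of Assouad and Le Cam [30]. All generators below consist of one-qubit gates, merged into the first brickwork layer.

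**The first two terms.** Put
$$q=\Big\lceil\min\{(4M)^{1/N_z},(2MN_s)^{1/(N_z+2)}\}\Big\rceil,\qquad K=q^{N_z},\qquad h=\Big\lfloor\frac n{N_z+1}\Big\rfloor .$$
Let $\gamma$ be uniform on $\mathcal Z=\{0,1/q,\dots,(q-1)/q\}^{N_z}$. For $b\in\{0,1\}^{\mathcal Z\times[h]}$, define $V_b(z)$ on $N_z+1$ groups of $h$ qubits. Each qubit of group $j\le N_z$ is rotated by $e^{-iz_j\sigma_y}$. Qubit $k$ of the last group is rotated by $e^{-ib_{z,k}\sigma_y/q}$. Any other qubits stay in $|0\rangle$.

Distinct points of $\mathcal Z$ are at least $1/q$ apart, so each rotation is $1$-Lipschitz in $z$. Moreover,
$$c_{\rm local}(V_b(z),V_b(z'))^2\ge\frac hn\sin^2|z-z'|_\infty\ge\frac{|z-z'|_\infty^2}{8(N_z+1)} .$$
The generator is therefore regular. Call its ensemble $\alpha_b$.

Let $d_H$ denote Hamming distance. The $w_0$ distance between the outputs of $V_b(z)$ and $V_{b'}(z')$ equals $n^{-1}\sin(1/q)\,d_H(b_z,b'_z)$ if $z=z'$. Otherwise it is at least $n^{-1}h\sin(1/q)$, which is no smaller. Hence
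$$\mathcal L_{w_0}(\alpha_b,\alpha_{b'})\ge\frac{\sin(1/q)}{nK}\,d_H(b,b').\tag{F.1}$$

Draw $b$ uniformly, and reveal the $z_i$ to the learner. If $b$ and $b'$ differ in one bit, the two states of the whole data set have root fidelity
$$\Big(1-\frac{1-\cos^{N_s}(1/q)}K\Big)^M\ge1-\frac MK\min\Big\{1,\frac{N_s}{2q^2}\Big\}\ge\frac34 .$$
Their trace distance is below $2/3$. So any estimate of any bit of $b$ is wrong with probability at least $1/6$.

Let $\hat b$ minimize $\mathcal L_{w_0}(\alpha_{\hat b},\hat\alpha)$. The triangle inequality and (F.1) give
$$\mathbb E\,\mathcal L_{w_0}(\alpha_b,\hat\alpha)\ge\tfrac12\,\mathbb E\,\mathcal L_{w_0}(\alpha_b,\alpha_{\hat b})\ge\frac{h\sin(1/q)}{12n}\ge\frac1{Cq}.$$
This gives the first two terms.

**The third term.** Put every qubit in $(|0\rangle+e^{i\varphi}|1\rangle)/\sqrt2$, using a Hadamard gate and a phase gate. With the latent point $z=(\frac{1+\cos\varphi}2,\frac{1+\sin\varphi}2,0,\dots,0)$, the merged gates are $4\sqrt2$-Lipschitz. The local cost equals $|z-z'|_2$, so the generator is regular.

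Let $N=nN_s$, and now take $q=\lceil2\sqrt{N\log(6M)}\rceil$. Under $\alpha_0$, let $\varphi$ be uniform on the multiples of $2\pi/q$. Under $\alpha_1$, shift these phases by $\pi/q$. Then $\mathcal L_{w_0}(\alpha_0,\alpha_1)\ge\sin(\pi/2q)\ge1/q$.

The $N_s$ copies of one sample form the state $\sum_j\binom Nj^{1/2}2^{-N/2}e^{ij\varphi}|D_j\rangle$, where the $|D_j\rangle$ are the Dicke states. Truncate it to $|j-N/2|<q/2$ and renormalize. By Hoeffding's inequality, this moves it by at most $\sqrt2e^{-q^2/(4N)}$ in trace distance.

Any two remaining indices differ by less than $q$. Averaging the truncated state under either $\alpha_0$ or $\alpha_1$ therefore gives the same diagonal matrix. The two states of the whole data set are thus within trace distance
$$2\sqrt2Me^{-q^2/(4N)}<\tfrac12 .$$
Under the uniform prior, every test between $\alpha_0$ and $\alpha_1$ errs with probability at least $1/4$. Apply this to the test that chooses the ensemble closer to $\hat\alpha$. One of the two ensembles then has $\mathbb E\,\mathcal L_{w_0}\ge1/(8q)$, which is the third term.

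The larger of the two lower bounds is at least a constant times the sum of the three terms. ∎
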